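\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ars}{a^*_{\mathrm{RS}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of the Convergence Rates of\\ Risk-Sensitive Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaiswal, Honnappa and Rao bound the expected loss of the risk-sensitive variational Bayes (RSVB) posterior under testing and prior mass conditions. We give a one-page proof of their bound, with their constants, using only Jensen's inequality and Fubini's theorem. We multiply the posterior by the weight $\min(1,Z)$, where $Z$ is the marginal likelihood ratio. The tails of the weighted posterior are bounded directly by testing errors, and the weight is removed after taking logarithms. No deviation bound for $Z$ is needed, and the loss and the risk are handled in a single estimate. The proof gives an explicit sample size threshold and uses only a Kullback--Leibler prior mass condition. The bounds on the optimality gaps follow in a few lines, with a smaller failure probability.
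\end{abstract}

\section{Introduction}

This paper concerns the risk-sensitive Bayesian decision problem
\begin{equation}\tag{SO}
\min_{a\in\sA}\ \varrho^{\gamma}_{\Pi_n}(R(a,\cdot)),
\qquad
\varrho^{\gamma}_{\Pi_n}(f):=\frac1\gamma\log\E_{\Pi_n}\big[e^{\gamma f}\big].
\end{equation}
In this problem $R(a,\theta)$ is the risk of decision $a$ under parameter $\theta$, $\Pi_n$ is the posterior after $n$ observations, and $\gamma>0$ measures aversion to risk. The entropic risk $\varrho^\gamma_{\Pi_n}$ can be written as a maximum over all distributions of $\theta$. Jaiswal, Honnappa and Rao~\cite{JHR} restrict this maximum to a tractable family. They call the maximizer the risk-sensitive variational Bayes (RSVB) posterior.

Their central result, \cite[Theorem 4.1]{JHR}, says that the expected loss of the RSVB posterior is at most a multiple of the posterior rate plus a multiple of a variational approximation error. All of their guarantees for decisions rest on it. Our contributions are as follows.
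\begin{enumerate}
\item We give a short, self-contained proof of this result (Theorem~\ref{thm:main}). The constants are unchanged. This matters because the approximation error can be negative, so its coefficient cannot simply be enlarged.
\item We make the requirement that $n$ be sufficiently large explicit. It is enough that $n\e_n^2\ge\log(C_0+4)$, where $\e_n$ is the posterior rate and $C_0$ is the constant in the type I error bound. An example shows that a threshold of this order is necessary.
\item We deduce the optimality gap bounds of \cite{JHR} (Theorems~\ref{thm:value} and~\ref{thm:decision}). The failure probability improves from $\tau^{-1}$ to $\tau^{-2}$, and $\sA$ need not be compact.
\end{enumerate}

The idea is as follows. The obstacle to bounding a posterior probability is its random denominator $Z$. The weight $w=\min(1,Z)$ is at most $1$, which suits the type I error of a test. It is also at most $Z$, which cancels the denominator and exposes the type II error. The quantity we must bound is an expected \emph{logarithm}, so inserting $w$ costs only the additive term $\E[\log(1/w)]$. Jensen's inequality bounds that term.

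Section~\ref{sec:lit} compares this argument with earlier ones, and Section~\ref{sec:setup} fixes the setting. The theorems are stated in Section~\ref{sec:results} and specialized in Section~\ref{sec:special}. Section~\ref{sec:conc} concludes, and Appendix~\ref{app} contains the proofs.

\section{Existing literature and our work}\label{sec:lit}

The closest works are \cite{JHR} and the paper of Zhang and Gao~\cite{ZG}, which treats ordinary variational Bayes. Both use the Donsker--Varadhan inequality to reduce the problem to a posterior exponential moment, and we keep this reduction. Both then follow the testing method of Schwartz~\cite{Sch} and Ghosal, Ghosh and van der Vaart~\cite{GGV}. At each level of the loss they discard an event on which $Z$ is small, and a R\'enyi divergence condition makes that event exponentially unlikely. In \cite{JHR} this is done twice, for a risk-tilted posterior and for its normalizing constant. The resulting proof has five lemmas, one of which assumes that the R\'enyi parameter satisfies $\lambda\ge1+C_4$. Our proof has no exceptional event and no tilted posterior. It integrates one tail bound and covers every $\lambda>0$.

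Other arguments address different conclusions. Ray and Szab\'o~\cite{RS} transfer an exponential posterior tail bound to the variational posterior on an event of high probability. Ohn and Lin~\cite{OL} rearrange the proof of \cite{ZG} and obtain contraction rates without a separate prior mass condition. These results control the variational mass outside a ball, whereas the theorem proved here controls the mean of an unbounded loss. Alquier and Ridgway~\cite{AR} bound an expected loss by a short argument, but for tempered posteriors and R\'enyi losses.

Our ingredients are classical. The bound on $\E[-\log Z]$ in Step~1 of the proof is Barron's resolvability bound~\cite{Bar}. Bounds of this kind underlie the information-theoretic analyses of posteriors by Zhang~\cite{TZ} and Kruijer and van der Vaart~\cite{KV}. The testing inequality in Step~2 is a variant of Le Cam's inequality; see Kleijn~\cite[Section 2]{Kle}, where minima of the true and rescaled predictive laws also appear, in Lemma~3.3. What we add is the use of the weight inside the logarithm of the exponential moment, together with the treatment of the risk as one more sieve constraint. We have not seen this argument elsewhere.

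\section{Problem Setup}\label{sec:setup}

The data $\tilde X_n$ have law $P_0^n=P^n_{\theta_0}$ and need not be independent. The laws $P_\theta^n$, $\theta\in\Theta$, have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure. We write $p_0=p_{\theta_0}$, and $\E_\theta$ and $\E_0$ for expectation under $P_\theta^n$ and $P_0^n$. Given a prior $\Pi$, the marginal likelihood ratio and the posterior are
\[
Z=\int_\Theta\frac{p_\theta}{p_0}(\tilde X_n)\,d\Pi(\theta),
\qquad
\Pi_n(B)=\frac1Z\int_B\frac{p_\theta}{p_0}(\tilde X_n)\,d\Pi(\theta).
\]

\subsection{Risk-Sensitive Variational Bayes}

Let $\sQ$ be a family of distributions on $\Theta$. For $a\in\sA$ and $Q\in\sQ$ put
\[
J_a(Q)=\KL(Q\|\Pi_n)-\gamma\,\E_Q[R(a,\theta)],
\]
with $J_a(Q)=\infty$ when the divergence is infinite. The objective of \cite{JHR} is $-J_a(Q)/\gamma$. The RSVB posterior and the RSVB decision are therefore
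\begin{equation}\tag{RSVB}
Q_a^*\in\operatorname*{argmin}_{Q\in\sQ}J_a(Q),
\qquad
\ars\in\operatorname*{argmax}_{a\in\sA}J_a(Q_a^*).
\end{equation}
As in \cite{JHR}, these optimizers are taken to exist and to be measurable. The approximation error is
\[
\eta_n^R(\gamma)=\frac1n\inf_{Q\in\sQ}\E_0\Big[\sup_{a\in\sA}J_a(Q)\Big]
=\frac1n\inf_{Q\in\sQ}\E_0\Big[\KL(Q\|\Pi_n)-\gamma\inf_{a\in\sA}\E_Q[R(a,\theta)]\Big].
\]

\subsection{Notations and Definitions}

The loss $L(\theta)=L_n(\theta,\theta_0)$ is any nonnegative measurable function. A test is a measurable function of the data with values in $[0,1]$. The rate $\e_n$ satisfies
\[
s:=n\e_n^2\ge1 .
\]
The constants $C,C_0,\dots,C_5$ and $\lambda$ are positive, and $C_4$ and $C_5$ may depend on $\gamma$.

We use two consequences of Jensen's inequality, valid for measurable $f$ bounded below. First, $\varrho^\beta_{\Pi_n}(f)$ is nondecreasing in $\beta>0$. Second, whenever $\KL(Q\|\Pi_n)<\infty$, the Donsker--Varadhan inequality holds:
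\begin{equation}\tag{DV}\label{DV}
\E_Q[f]\le\KL(Q\|\Pi_n)+\log\E_{\Pi_n}[e^f].
\end{equation}
Indeed, if $q=dQ/d\Pi_n$, then $\E_Q[f-\log q]\le\log\E_Q[e^f/q]\le\log\E_{\Pi_n}[e^f]$.

\subsection{Assumptions}

The following are Assumptions 3.1--3.5 of \cite{JHR}, written in the variable $t=n\e^2$.

\begin{assumption}[Tests]\label{a:test}
For each $t>s$ there are a test $\phi_t$ and a measurable set $\Theta_t\subseteq\Theta$ such that $\E_0[\phi_t]\le C_0e^{-Ct}$, and $\E_\theta[1-\phi_t]\le e^{-Ct}$ for all $\theta\in\Theta_t$ with $L(\theta)\ge C_1t$.
\end{assumption}

\begin{assumption}[Sieves]\label{a:sieve}
For each $t>s$, $\Pi(\Theta_t^c)\le e^{-Ct}$.
\end{assumption}

\begin{assumption}[Prior mass]\label{a:mass}
The set $A_n=\{\theta:D_{1+\lambda}(P_0^n\|P_\theta^n)\le C_3s\}$ satisfies $\Pi(A_n)\ge e^{-C_2s}$, where $D_{1+\lambda}(P_0^n\|P_\theta^n)=\lambda^{-1}\log\E_0[(p_0/p_\theta)^\lambda]$.
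\end{assumption}

\begin{assumption}[Upper tail of the risk]\label{a:risk}
For each $t>s$ and $a\in\sA$,
\[
\E_\Pi\big[\one\{\gamma R(a,\theta)>C_4t\}\,e^{\gamma R(a,\theta)}\big]\le e^{-C_5t}.
\]
\end{assumption}

\begin{assumption}\label{a:low}
The risk $R$ is bounded below on $\sA\times\Theta$.
\end{assumption}

By Jensen's inequality, $\KL(P_0^n\|P_\theta^n)\le C_3s$ on $A_n$. This is the only property of the R\'enyi divergence that we use. All our results therefore remain true when $A_n$ is defined with $\KL$ in place of $D_{1+\lambda}$.

\section{Asymptotic Analysis of the Optimality Gaps}\label{sec:results}

We begin with the main theorem.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $a'\in\sA$. Suppose that Assumptions~\ref{a:test}--\ref{a:low} hold with
\begin{equation}\label{eq:const}
\min(C,\,C_4+C_5)>C_2+C_3+C_4+2 .
\end{equation}
Take any $M\ge C_1$, and set $M(\gamma)=2(C_1+MC_4)$ and $r_n=\big(\log(C_0+4)-n\e_n^2\big)^+$. Then, for every $n$,
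\begin{equation}\label{eq:main}
\E_0\Big[\int_\Theta L_n(\theta,\theta_0)\,dQ^*_{a'}(\theta)\Big]
\le n\big(M(\gamma)\e_n^2+M\eta_n^R(\gamma)\big)+\tfrac12M(\gamma)\,r_n .
\end{equation}
The last term is zero as soon as $n\e_n^2\ge\log(C_0+4)$.
\end{theorem}

The choice $M=2C_1/\min(C,\lambda,1)$ gives \cite[Theorem 4.1]{JHR}, which is \eqref{eq:main} without the last term, for sufficiently large $n$. That phrase has to be read as saying that $n\e_n^2$ is large, as is eventually the case when $n\e_n^2\to\infty$. The last step of the proof in \cite{JHR} also appeals to the growth of $n\e_n^2$, and Section~\ref{sec:rem} shows that the claim is false otherwise.

For the optimality gaps, we use the loss
\begin{equation}\label{eq:loss}
L_n(\theta,\theta_0)=n\,d(\theta)^2,\qquad d(\theta)=\sup_{a\in\sA}|R(a,\theta)-R(a,\theta_0)| .
\end{equation}
Let $nB_n^2$ denote the right side of \eqref{eq:main}. Thus $B_n=[M(\gamma)\e_n^2+M\eta_n^R(\gamma)]^{1/2}$ once $r_n=0$.

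\begin{theorem}\label{thm:value}
Suppose that the hypotheses of Theorem~\ref{thm:main} hold for the loss \eqref{eq:loss}, and let $\Delta=R(\ars,\theta_0)-\inf_{a\in\sA}R(a,\theta_0)$. Then $\E_0[\Delta^2]\le4B_n^2$. Consequently, for every $\tau>0$,
\[
P_0^n(\Delta\le2\tau B_n)\ge1-\tau^{-2}.
\]
\end{theorem}

A growth condition turns this into a bound on the decision itself.

\begin{theorem}\label{thm:decision}
Suppose in addition that $\sA$ is a metric space and that the set $\sA_0$ of minimizers of $R(\cdot,\theta_0)$ is nonempty. Suppose that, for some $\kappa,\delta>0$ and all $a\in\sA$,
\[
R(a,\theta_0)\ge\inf_{z\in\sA}R(z,\theta_0)+\kappa\operatorname{dist}(a,\sA_0)^\delta .
\]
Then, for every $\tau>0$,
\[
P_0^n\Big(\operatorname{dist}(\ars,\sA_0)\le(2\tau B_n/\kappa)^{1/\delta}\Big)\ge1-\tau^{-2}.
\]
\end{theorem}

These results contain \cite[Theorems 4.2 and 4.3]{JHR}, whose probability bound $1-\tau^{-1}$ is informative only for $\tau>1$. The argument there applies the main theorem at the data-dependent point $a'=\ars$, although that theorem is stated for fixed $a'$. We apply it only at fixed points.

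\subsection{Necessity of the threshold}\label{sec:rem}

Let $\Theta=\{\theta_0,\theta_1\}$ carry the uniform prior. Let the first observation be Bernoulli with mean $1/2$ under $\theta_0$ and mean $2/3$ under $\theta_1$. Let the other observations be independent of it, with a law that does not depend on $\theta$. Then $\Pi_n(\{\theta_1\})\ge2/5$ always.

Take $R\equiv0$, $L(\theta_0)=0$ and $L(\theta_1)=\ell$. Let $\sQ$ contain all distributions, so that $Q^*_{a'}=\Pi_n$, and let $s=n\e_n^2\ge1$ be constant in $n$. Assumptions~\ref{a:test}--\ref{a:low} and \eqref{eq:const} hold with
\[
\Theta_t=\Theta,\quad \phi_t=\one\{t\le\ell\},\quad C_0=e^{6\ell},\quad C=C_5=6,\quad \lambda=C_1=C_2=C_3=C_4=1 .
\]
The constants of \cite{JHR} are then $M=2$ and $M(\gamma)=6$. Choosing $Q=\delta_{\theta_1}$ shows that $n\eta_n^R(\gamma)\le\log(5/2)<1$. Without its last term, the right side of \eqref{eq:main} is thus less than $8s$, while the left side is at least $2\ell/5$. So the bound without remainder fails for every $n$ if $\ell\ge20s$, that is, if $n\e_n^2\le\frac1{120}\log C_0$.

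\section{Special Cases of RSVB}\label{sec:special}

\subsection{Naive VB}

Ordinary variational Bayes takes $Q^*\in\operatorname{argmin}_{Q\in\sQ}\KL(Q\|\Pi_n)$. The proof of Theorem~\ref{thm:main} applies as written with $\gamma=C_4=0$, so no passage to the limit is needed. The risk drops out, and the third set in \eqref{eq:cover} below is empty. With $M=C_1$ we obtain the following.

\begin{corollary}
If Assumptions~\ref{a:test}--\ref{a:mass} hold with $C>C_2+C_3+2$, then
\[
\E_0\Big[\int_\Theta L_n(\theta,\theta_0)\,dQ^*(\theta)\Big]
\le C_1\Big(2n\e_n^2+r_n+\inf_{Q\in\sQ}\E_0[\KL(Q\|\Pi_n)]\Big).
\]
\end{corollary}

When $C_0=1$ we have $r_n<1\le n\e_n^2$. This recovers the bound of \cite[Theorem 2.1]{ZG}, with an explicit constant and with Kullback--Leibler neighborhoods in place of R\'enyi neighborhoods.

\subsection{Loss Calibrated VB}

In the formulation of \cite{JHR}, the loss-calibrated method of Lacoste-Julien, Husz\'ar and Ghahramani~\cite{LHG} is the case $\gamma=1$. Theorems~\ref{thm:main}--\ref{thm:decision} apply to it directly.

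\section{Conclusion}\label{sec:conc}

The RSVB convergence theorem needs only the mean of $\log Z$, and no control of its deviations. Weighting the posterior by $\min(1,Z)$ separates the two roles of the hypotheses: the tests and sieves bound a weighted exponential moment, and the prior mass condition pays for the weight. Since the hypotheses are those of \cite{JHR}, the conditions to be checked in a given application are unchanged.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $R=R(a',\cdot)$ and $Q^*=Q^*_{a'}$, and set
\[
w=\min(1,Z),\qquad b=\frac{C_1}{M}+C_4,\qquad c=C_2+C_3+C_4+1,\qquad F=\frac{L/M+\gamma R}{b}.
\]
Then $0<b\le c$, and $F$ is bounded below.

\medskip\noindent\emph{Step 1: the cost of the weight.}
Restricting the integral defining $Z$ to $A_n$ and applying Jensen's inequality gives
\[
-\log Z\le-\log\Pi(A_n)+\frac1{\Pi(A_n)}\int_{A_n}\log\frac{p_0}{p_\theta}\,d\Pi .
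\]
Hence $\E_0[-\log Z]\le(C_2+C_3)s$ by Assumption~\ref{a:mass}. (Fubini's theorem applies because the negative part of $\log(p_0/p_\theta)$ is at most $p_\theta/p_0$.) Also $\E_0[Z]\le1$, so $0<Z<\infty$ almost surely. Since $\log(1/w)\le Z-\log Z$,
\begin{equation}\label{eq:cost}
\E_0[\log(1/w)]\le1+(C_2+C_3)s\le1+(c-1)s .
\end{equation}

\medskip\noindent\emph{Step 2: the weighted tail.}
Let $t>s$. If $L\le C_1t$ and $\gamma R\le C_4t$, then $F\le t$. Therefore
\begin{equation}\label{eq:cover}
\{F>t\}\subseteq\{\theta\in\Theta_t:L\ge C_1t\}\ \cup\ \Theta_t^c\ \cup\ \{\gamma R>C_4t\}.
\end{equation}
The last set has prior mass at most $e^{-(C_4+C_5)t}$ by Assumption~\ref{a:risk}. Since $w\le1$ and $w\le Z$,
\[
w\,\Pi_n(F>t)\le\phi_t+(1-\phi_t)\int_{\{F>t\}}\frac{p_\theta}{p_0}\,d\Pi .
\]
Take expectations, and use \eqref{eq:cover}, Assumptions~\ref{a:test} and~\ref{a:sieve}, and \eqref{eq:const}:
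\begin{align}
\E_0[w\,\Pi_n(F>t)]
&\le\E_0[\phi_t]+\int_{\{F>t\}}\E_\theta[1-\phi_t]\,d\Pi\notag\\
&\le(C_0+2)e^{-Ct}+e^{-(C_4+C_5)t}\le(C_0+3)e^{-(c+1)t}.\label{eq:tail}
\end{align}

\medskip\noindent\emph{Step 3: the entropic risk of $F$.}
Put $Y=\E_{\Pi_n}[e^{cF}]$. Then $Y\le e^{cs}+\int_s^\infty ce^{ct}\,\Pi_n(F>t)\,dt$, so \eqref{eq:tail} gives
\[
\E_0[wY]\le e^{cs}+(C_0+3)\,c\,e^{-s}\le(C_0+4)\,e^{cs-1}.
\]
The last inequality uses $s\ge1$, $c\le e^{cs-1}$ and $e+3/e<4$. Now write $\log Y=\log(wY)+\log(1/w)$. By Jensen's inequality and \eqref{eq:cost},
\[
\E_0[\log Y]\le\log\E_0[wY]+\E_0[\log(1/w)]\le2cs+\log(C_0+4)-s\le 2cs+r_n .
\]
Since $b\le c$ and $c\ge1$, it follows that
\begin{equation}\label{eq:ent}
\E_0\big[\varrho^b_{\Pi_n}(F)\big]\le\E_0\big[\varrho^c_{\Pi_n}(F)\big]=\frac1c\,\E_0[\log Y]\le2s+r_n .
\end{equation}

\medskip\noindent\emph{Step 4: change of measure.}
We may assume $\eta_n^R(\gamma)<\infty$. Let $Q\in\sQ$ satisfy $\E_0[\sup_aJ_a(Q)]<\infty$. By the definition of $Q^*$, almost surely $J_{a'}(Q^*)\le\sup_aJ_a(Q)<\infty$, and so $\KL(Q^*\|\Pi_n)<\infty$. Apply \eqref{DV} to $Q^*$ and $bF=L/M+\gamma R$. Its right side is almost surely finite by \eqref{eq:ent}, so $\E_{Q^*}[R]$ is finite and we may rearrange:
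\[
\frac1M\,\E_{Q^*}[L]\le J_{a'}(Q^*)+b\,\varrho^b_{\Pi_n}(F)\le\sup_{a\in\sA}J_a(Q)+b\,\varrho^b_{\Pi_n}(F).
\]
Take expectations, use \eqref{eq:ent}, and take the infimum over $Q$. This yields
\[
\E_0\big[\E_{Q^*}[L]\big]\le Mn\,\eta_n^R(\gamma)+Mb\,(2s+r_n),
\]
which is \eqref{eq:main} because $2Mb=M(\gamma)$. \qed

\subsection{Proof of Theorems~\ref{thm:value} and~\ref{thm:decision}}

We may assume $B_n<\infty$. Fix a nonrandom $a\in\sA$. The two optimality properties in (RSVB) give
\[
J_{\ars}(Q_a^*)\ge J_{\ars}(Q^*_{\ars})\ge J_a(Q_a^*).
\]
The two outer terms contain the same divergence, which is almost surely finite by Step~4. Cancelling it gives $\E_{Q_a^*}[R(\ars,\theta)]\le\E_{Q_a^*}[R(a,\theta)]$. By the definition of $d$,
\[
R(\ars,\theta_0)-R(a,\theta_0)\le2\,\E_{Q_a^*}[d].
\]
Jensen's inequality and Theorem~\ref{thm:main} with $a'=a$ now show that
\[
\E_0\Big[\big((R(\ars,\theta_0)-R(a,\theta_0))^+\big)^2\Big]\le4\,\E_0\big[\E_{Q_a^*}[d^2]\big]\le4B_n^2 .
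\]
Let $a$ run through a sequence along which $R(a,\theta_0)$ decreases to its infimum. Monotone convergence gives $\E_0[\Delta^2]\le4B_n^2$, and Markov's inequality completes the proof of Theorem~\ref{thm:value}. Theorem~\ref{thm:decision} follows because $\kappa\operatorname{dist}(\ars,\sA_0)^\delta\le\Delta$. \qed

\end{document}
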